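# One Plug-in Estimate for All $f$-Divergences: Minimax Optimality and MAUVE Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divergence frontiers compare a generative model with its target through many $f$-divergences at once, all computed from one pair of estimated distributions. For the empirical pair on $k$ bins with $n$ samples, Pillutla et al. (2023) bound the error by $O((\sqrt{k/n}+k/n)\log n)$ under smoothness assumptions on $f$. We construct a single pair that attains, up to a constant, the minimax risk of *every* bounded $f$-divergence, smooth or not, whenever $k\ge(\log n)^{2+\varepsilon}$ for a fixed $\varepsilon>0$. We also prove that the exponent $2$ cannot be lowered. Under the earlier smoothness assumptions, our pair has the optimal error $k/(n\log k)+1/\sqrt n$ for all $n$ and $k$, uniformly over generators. The same upper bound holds for the MAUVE score of the untruncated frontier.

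## 1. Introduction

A common way to evaluate a generative model $Q$ against a target $P$ is to quantize both into $k$ bins, estimate the two histograms, and compute divergences between the estimates. One divergence does not separate a loss of quality from a loss of diversity. Divergence frontiers (Djolonga et al., 2020) and their summaries, such as MAUVE, therefore evaluate a continuum of divergences on the same estimated pair.

The main statistical guarantee for this procedure is Theorem 10 of Pillutla et al. (2023), which builds on Liu et al. (2021). For a smooth bounded $f$-divergence, the empirical distributions of $n$ samples satisfy

$$\mathbb E\big|D_f(\hat P_n\|\hat Q_n)-D_f(P\|Q)\big|\le(c_1\log n+c_2)\Big(\sqrt{k/n}+k/n\Big).\tag{1}$$

Better estimators are known for particular divergences, but each is designed for one $f$. Their outputs need not be the divergences of any common pair, so they need not form a frontier. We ask whether one pair of distributions can match the best specialized estimator for every $f$.

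### 1.1 Contributions

**A pair that is minimax for every divergence (Theorem 1).** We construct $(\tilde P,\tilde Q)$ without reference to $f$. When $\log n\le k^{1/2-\delta}$, it replaces the right side of (1) by a constant times the minimax risk of $D_f$. The constant does not depend on $f$, and no smoothness is required.

**The threshold is sharp (Theorem 2).** When $\log n\ge2\sqrt k\log k$, every estimated pair loses a factor of order at least $\log k$ on some smooth divergence.

**Explicit and uniform rates (Theorem 3, Corollary 4).** For the generators covered by (1), our error is of order $k/(n\log k)+1/\sqrt n$, even with a supremum over generators inside the expectation. This yields a bound for MAUVE itself, which is not an $f$-divergence and is not covered by (1).

## 2. Background and Setup

**Divergences.** A *generator* is a convex $f:(0,\infty)\to[0,\infty)$ with $f(1)=0$. Write $f^*(t)=tf(1/t)$. We always assume $G_f:=f(0)\vee f^*(0)<\infty$, since otherwise the divergence between two distinct point masses is infinite. Extend $\psi(x,y)=yf(x/y)$ continuously to $\mathbb R_+^2$ and put $g(u)=\psi(u,1-u)$. Then

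$$D_f(P\|Q)=\sum_i\psi(P_i,Q_i),\qquad \psi(x,y)=(x+y)\,g\Big(\frac{x}{x+y}\Big).$$

The function $g$ is convex on $[0,1]$, with $0\le g\le G_f$ and $g(1/2)=0$.

**Minimax risk.** Let $n,k\ge2$. We observe $n$ i.i.d. draws from each of two distributions $P,Q$ on $[k]$, the two samples being independent. Define

$$\mathcal R_f(n,k)=\inf_{\hat T}\sup_{P,Q}\mathbb E\big|\hat T-D_f(P\|Q)\big|,$$

where $\hat T$ may be randomized and may depend on $f$.

**Smooth generators.** For $f\in C^2$, let

$$M_f=\sup_{t>0}t(1+t)f''(t)=\sup_{0<u<1}u(1-u)g''(u).$$

Assumption (A3) of Pillutla et al. (2023) says that $tf''(t)\le2C_2$ and $t(f^*)''(t)\le2C_2^*$. The second condition is equivalent to $t^2f''(t)\le 2C_2^*$. Hence every generator covered by (1) has $M_f\le2(C_2+C_2^*)$.

**Notation.** Let $\theta(u)=\arcsin\sqrt u$ and $\sigma(u)=\sqrt{u(1-u)}$. The *angle* of $z=(x,y)\in\mathbb R_+^2$ is $\theta(x/(x+y))$, taken to be $\pi/4$ at the origin. We write $\sqrt z=(\sqrt x,\sqrt y)$.

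An interval $I\subset[0,1]$ has length $|I|$ and angular width $h(I)=|\theta(I)|$. We write $E_j(g;I)$ for the uniform distance on $I$ from $g$ to polynomials of degree at most $j$, and $e(g;I)$ for the uniform distance from $g$ to its chord over $I$. Falling factorials are denoted $(X)_j$.

## 3. Estimation via Moment Matching on Sectors

### 3.1 The Estimator

We adapt the local moment matching method of Han et al. (2018). Given $\gamma\in(0,1]$, set

$$L=\log k,\qquad d=\lceil\gamma L\rceil,\qquad\tau=\sqrt{6L},\qquad B=25\tau^2,\qquad m=n/4.$$

For a polynomial $\chi(u)=\sum_jb_ju^j$, let $\hat\chi(X,Y)=\sum_jb_j(X)_j/(X+Y)_j$, with $0/0=0$. If $X\sim\mathrm{Bin}(S,u)$ and $S\ge\deg\chi$, then $\hat\chi(X,S-X)$ is unbiased for $\chi(u)$.

**Algorithm 1.**

1. *Split.* From each sample take two disjoint batches, all four of independent $\mathrm{Poi}(m)$ sizes. If the data run out, return two uniform distributions. Otherwise, symbol $i$ has pilot counts $Z_i'=(X_i',Y_i')$ and main counts $Z_i=(X_i,Y_i)$, with totals $S_i'$ and $S_i$. The first coordinate counts draws from $P$.

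2. *Localize.* The *corner* $c_0$ consists of the symbols with $\sqrt{S_i'}<4\tau$. For each *level* $a\ge2$, partition $[0,\pi/2]$ into $2^a$ equal arcs. Each arc defines a *sector* $c$, consisting of the symbols with $2^a\tau\le\sqrt{S_i'}<2^{a+1}\tau$ for which the angle of $Z_i'$ is in the arc. Let $I_c$ be the set of $u\in[0,1]$ with $\theta(u)$ within $4\cdot2^{-a}$ of the arc.

3. *Fit each sector.* Let $\phi_j(u)=((u-\min I_c)/|I_c|)^j$. Choose $(v_i)_{i\in c}$ in $I_c$ to minimize
$$\max_{1\le j\le d}\Big|\sum_{i\in c}S_i\big(\phi_j(v_i)-\hat\phi_j(Z_i)\big)\Big|\quad\text{subject to}\quad\sum_{i\in c}S_iv_i=\sum_{i\in c}X_i.$$
Drop the constraint if it is infeasible. Set $\tilde z_i=(\tilde x_i,\tilde y_i)=S_i(v_i,1-v_i)$.

4. *Fit the corner.* Choose $(\tilde z_i)_{i\in c_0}$ in $[0,B]^2$ to minimize
$$\max_{j+l\le d}B^{-j-l}\Big|\sum_{i\in c_0}\big(\tilde x_i^{\,j}\tilde y_i^{\,l}-(X_i)_j(Y_i)_l\big)\Big|.$$

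5. *Normalize.* Return $\tilde P\propto(\tilde x_i)$ and $\tilde Q\propto(\tilde y_i)$, replacing a zero vector by the uniform distribution.

### 3.2 Estimation Error Bounds

Write $\Delta_f=D_f(\tilde P\|\tilde Q)-D_f(P\|Q)$.

**Theorem 1.** *Fix $\delta\in(0,1/2)$. There are $\gamma$ and $C$, depending only on $\delta$, such that Algorithm 1 has the following property. If $\log n\le k^{1/2-\delta}$, then*

$$\sup_{P,Q}\mathbb E|\Delta_f|\le C\,\mathcal R_f(n,k)\qquad\text{for every generator }f.$$

*For arbitrary $n$ and $k$, the same holds with $C(\log k)^7$ in place of $C$.*

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\log n\ge2\sqrt k\log k$, and let $(\bar P,\bar Q)$ be any estimator whose output is a pair of distributions on a finite set. Then some nonzero generator $f\in C^2$ with $M_f<\infty$ satisfies*

$$\sup_{P,Q}\mathbb E\big|D_f(\bar P\|\bar Q)-D_f(P\|Q)\big|\ge\frac{\log k}{C}\,\mathcal R_f(n,k).$$

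**Theorem 3.** *Let $r_{n,k}=\frac k{n\log k}+\frac1{\sqrt n}$. For all $n,k\ge2$, the estimator of Theorem 1 satisfies*

$$\sup_{P,Q}\ \mathbb E\sup_{f:\,M_f\le1}|\Delta_f|\le C\,r_{n,k}.$$

*Conversely, every generator has $\mathcal R_f(n,k)\ge G_f\,(1\wedge r_{n,k})/C$. Here $C$ depends only on $\delta$.*

These results improve on (1) in three ways. First, Theorem 1 covers total variation, the hockey-stick divergences and the squared Hellinger distance, all of which violate the assumptions of (1). Second, for a smooth generator, accuracy $\varepsilon$ takes order $k/(\varepsilon\log k)+1/\varepsilon^2$ samples, whereas (1) requires more than $k/\varepsilon^2$. Third, Theorem 3 allows the generator to be chosen after seeing the data.

*Proof sketch of Theorem 1.* The full proof is in Appendices A and B. The existence of an estimator with risk $\mathcal R_f$ forces $g$ to have controlled slopes and good local polynomial approximations. On each sector we split $g$ into its chord and a remainder.

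The constraint in Step 3 makes the chords contribute a centered sum of independent terms, so their errors cancel across sectors. The remainders pick up moment-matching noise, which need not cancel. However, $g$ is convex, so its slopes control its *total* curvature. This bounds the accumulated noise by $\mathcal R_f\sqrt{\log n}\,k^{-1/4}$, up to a small power of $k$.

### 3.3 Divergence Frontiers and MAUVE

Let $R_\lambda=\lambda P+(1-\lambda)Q$. The KL frontier is the curve with coordinates $x(\lambda)=\mathrm{KL}(P\|R_\lambda)$ and $y(\lambda)=\mathrm{KL}(Q\|R_\lambda)$, for $0<\lambda<1$. For a scale $\kappa>0$, $\mathrm{MAUVE}(P,Q)$ is the area under the curve $(e^{-\kappa x(\lambda)},e^{-\kappa y(\lambda)})$, completed by the points $(0,1)$ and $(1,0)$. Tildes denote the same quantities for $(\tilde P,\tilde Q)$.

**Corollary 4.** *For all $n,k\ge2$ and all $P,Q$ on $[k]$,*

$$\mathbb E\sup_{0<\lambda<1}\big\{\lambda|\tilde x(\lambda)-x(\lambda)|+(1-\lambda)|\tilde y(\lambda)-y(\lambda)|\big\}\le Cr_{n,k},$$

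$$\mathbb E\big|\log\mathrm{MAUVE}(\tilde P,\tilde Q)-\log\mathrm{MAUVE}(P,Q)\big|\le 2C\kappa\, r_{n,k}.$$

*Since $\mathrm{MAUVE}\le1$, the second bound also holds without the logarithms.*

*Proof.* The generator $f_\lambda$ of $x(\lambda)$ has $f_\lambda''(t)=(1-\lambda)^2/(t(\lambda t+1-\lambda)^2)$. Hence $M_{\lambda f_\lambda}\le\lambda+(1-\lambda)/4\le1$. Theorem 3 and symmetry give the first bound.

Let $U$ be the set of $(x,y)\in(0,\infty)^2$ that dominate some point of the frontier coordinatewise. A change of variables gives $\mathrm{MAUVE}=\int_U\kappa^2e^{-\kappa(x+y)}\,dx\,dy$. With $J_\lambda=\lambda x(\lambda)+(1-\lambda)y(\lambda)$, we claim

$$U=\{(x,y)\in(0,\infty)^2:\lambda x+(1-\lambda)y\ge J_\lambda\text{ for all }\lambda\}.$$

The inclusion $\subset$ holds because $R_\lambda$ minimizes $\lambda\mathrm{KL}(P\|\cdot)+(1-\lambda)\mathrm{KL}(Q\|\cdot)$. For a point of the right side, the sets $\{\lambda:x(\lambda)\le x\}$ and $\{\lambda:y(\lambda)\le y\}$ are closed in $(0,1)$ and cover it. They are nonempty because $x(1-)=y(0+)=0$. Hence they intersect, which proves the claim.

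Now let $\varepsilon=\sup_\lambda|\tilde J_\lambda-J_\lambda|$. The claim gives $U+(\varepsilon,\varepsilon)\subset\tilde U$, and the same with the roles exchanged. The two scores therefore differ by a factor of at most $e^{2\kappa\varepsilon}$. ∎

## 4. Related Work

**Divergence frontiers.** Liu et al. (2021) and Pillutla et al. (2023) analyze empirical and add-constant estimators. Their frontier bound is of order $\lambda_0^{-1}(\sqrt{k/n}+k/n)\log n$ on $[\lambda_0,1-\lambda_0]$. Corollary 4 gives $\lambda_0^{-1}r_{n,k}$ there.

**Estimating one divergence.** Minimax rates are known for total variation (Jiao et al., 2018) and for the Hellinger distance (Han et al., 2020). They are also known for the KL and $\chi^2$ divergences with bounded likelihood ratio (Bu et al., 2018; Han et al., 2020). The term $k/(n\log k)$ is familiar from entropy estimation (Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2016). Lemma 9 below uses the duality between polynomial approximation and moment-matching priors from this literature, which goes back to Lepski et al. (1999) and Cai and Low (2011).

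**One estimate for many functionals.** The closest work is Han et al. (2018), from which we take pilot localization, unbiased local moments and implicit polynomial approximation. Their entropy bound has an extra term $n^\epsilon(\sqrt{k/n}\wedge n^{-1/3})$, which they describe as a price of universality. We avoid such a term by pooling symbols along rays and by matching first moments exactly.

Other unified methods include linear programming (Valiant and Valiant, 2017) and profile maximum likelihood (Acharya et al., 2017). The competitive analysis of the latter covers accuracies above roughly $n^{-1/3}$ (Han and Shiragur, 2021). Its two-sample version has been analyzed for the KL divergence, under restrictions on the accuracy and the likelihood ratio (Acharya, 2018; Charikar et al., 2019).

**Limits of universality.** Han (2021) shows, under a mild condition on the estimator, that no plug-in is optimal for all Lipschitz properties of one distribution when $1\ll k\ll n^{1/3}$. Theorems 1 and 2 place the corresponding threshold for $f$-divergences at $k=(\log n)^{2+o(1)}$, with each divergence compared to its own minimax risk. The proof of Theorem 2 shares Han's idea of letting the functional depend on the hypothesis.

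## 5. Scope

Our bounds concern a new estimator on a fixed finite alphabet. They do not replace the distribution-dependent bound that accompanies (1), and they do not address quantization error or running time. Beyond the threshold, we locate the cost of using one pair only between $\log k$ and $(\log k)^7$. For MAUVE we prove only an upper bound.

## Appendix

Appendix A derives structural properties of a generator from its minimax risk. Appendix B proves Theorems 1 and 3. Appendix C proves Theorem 2. Appendix D collects the standard facts (F1)–(F5).

Constants in $\lesssim$ and $\asymp$ depend only on $\delta$, through $\gamma$ or directly. The integer $k_0$ is sufficiently large in terms of $\delta$. We abbreviate $G=G_f$ and $\mathcal R=\mathcal R_f(n,k)$.

## A. Regularity of Generators

### A.1 Definition and Consequences

**Definition 5.** A generator is *$\rho$-regular* if the following hold.

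- **(R1)** $G\le\rho\sqrt n$, and $|g(u)-g(v)|\le\rho(1+\sqrt n\,|\theta(u)-\theta(v)|)$ for all $u,v$.
- **(R2)** $E_d(g;I)\le\rho\,(1+nh(I)^2/(kL))$ for every interval $I\subset[0,1]$.
- **(R3)** Some polynomial $\chi$ of total degree at most $d$ satisfies $|\psi-\chi|\le\rho\,(x+y+n/k)$ on $[0,B]^2$.

**Lemma 6.** *Assume (R1). If $\|z\|_1\le n$ and $\|\sqrt{z'}-\sqrt z\|_2\le V$ with $V\ge1$, then*

$$|\psi(z')-\psi(z)|+G\|z'-z\|_1\lesssim\rho nV^2.$$

*Proof.* By Cauchy–Schwarz, $\|z'-z\|_1\le V(2\sqrt n+V)\le3\sqrt nV^2$. Put $s=\|z\|_1$. By (R1) and (F2),
$$|\psi(z')-\psi(z)|\le G\|z'-z\|_1+\rho(s+2\sqrt{ns}\,V).\qquad∎$$

**Lemma 7.** *Let $k\ge k_0$ and let $f$ be $\rho$-regular.*

*(a) $G\lesssim\rho(1+nL/k)$.*

*(b) If $k\le nL$, then $e(g;I)\lesssim\rho(1+L^6nh(I)^2/k)$ for every $I$.*

*(c) If $2^a\le\sqrt n$, then $\sum_ce(g;I_c)\lesssim\rho\sqrt n\,2^{-a}\log n$, where the sum runs over all sectors of level $a$.*

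*Proof.* (a) Take $\chi$ from (R3) and write $\chi(su,s(1-u))-\chi(0,0)=s\chi_u(s)$. Then $\chi_u$ is a polynomial of degree less than $d$, and $\chi_u(0)$ is affine in $u$. For $s\in[B/(4d^2),B]$,

$$|\chi_u(s)-g(u)|\le\rho\big(1+2n/(ks)\big)\lesssim\rho(1+nL/k).$$

By Markov's inequality (F4), $\chi_u-g(u)$ varies on $[0,B/(4d^2)]$ by at most half of its supremum norm on $[0,B]$. So the bound extends to $s=0$, with a factor $2$. Thus $g$ is uniformly within $O(\rho(1+nL/k))$ of an affine function. Finally, $G\le g(0)+g(1)-2g(1/2)$, and this expression vanishes on affine functions.

(b) Let $h=h(I)$, $h_0=h\vee\sqrt{k/(nL)}$ and $h_j=(2^jh_0)\wedge\frac\pi2$. Let $j^*$ be the first index with $h_{j^*}\ge(k/\sqrt n)\wedge\frac\pi2$, so that $j^*\lesssim L$. Choose intervals $I\subset I_0\subset\dots\subset I_{j^*}$ with $h(I_j)=h_j$, and put $\epsilon_j=\rho Lnh_j^2/k\ge\rho$.

By (R2), the best approximation $\chi_j$ of degree $d$ on $I_j$ has error at most $2\epsilon_j$. The oscillation of $g$ on $I_{j^*}$ is $O(\epsilon_{j^*})$. This follows from (R1) if $h_{j^*}\ge k/\sqrt n$, and from (a) otherwise. By telescoping, $\chi_0$ is a constant plus $\sum_{j\le j^*}\xi_j$, where $\xi_j$ has degree at most $d$ and $\|\xi_j\|_{I_j}\lesssim\epsilon_j$. By (F1) and (F4),

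$$e(\xi_j;I)\le|I|^2\|\xi_j''\|_{I_j}\lesssim d^4(h/h_j)^2\epsilon_j\lesssim\rho L^5nh^2/k.$$

Sum over $j$ and add $e(g-\chi_0;I)\le2E_d(g;I_0)\lesssim\rho(1+nh^2/k)$.

(c) Let $h=2^{-a}$. Only $O(1)$ of the intervals come within angular distance $h$ of an endpoint of $[0,1]$. By (R1), each of them contributes $O(\rho\sqrt nh)$.

On any other $I_c$ we have $\sigma\gtrsim h$, so (F1) gives $|I_c|\lesssim h\sigma(u)$ for all $u\in I_c$. By convexity,
$$e(g;I_c)\le|I_c|\int_{I_c}dg'\lesssim h\int_{I_c}\sigma\,dg'.$$
For such $u$, the one-sided derivatives of $g$ lie between its difference quotients over $[u-\sigma^2,u]$ and $[u,u+\sigma^2]$, where $\sigma=\sigma(u)$. These intervals have angular width $O(\sigma)$. Since $\sigma\gtrsim n^{-1/2}$, (R1) gives $|g'(u\pm)|\lesssim\rho\sqrt n/\sigma$.

Hence $\int\sigma\,dg'\lesssim\rho\sqrt n$ over any interval in this range on which $\sigma$ varies by at most a factor $2$. The range is covered by $O(\log n)$ such intervals, and the $I_c$ have bounded overlap. ∎

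### A.2 Small Minimax Risk Implies Regularity

**Proposition 8.** *Every generator satisfies (R1) with $\rho\lesssim\mathcal R$. If $k\ge k_0$, it is $\rho$-regular with $\rho\lesssim\mathcal R$.*

We first prove (R1). The pair $P=(u,1-u)$, $Q=(1-u,u)$ has divergence $g(u)+g(1-u)$. The Hellinger affinity between the laws of the data at $u$ and at $v$ is $\cos^{2n}(\theta(u)-\theta(v))$. If $|\theta(u)-\theta(v)|\le1/(2\sqrt n)$, this is at least $3/4$, so the two laws have overlap at least $1/4$. By Le Cam's two-point argument, the two divergences then differ by at most $8\mathcal R$.

When $u$ and $v$ lie on the same side of $1/2$, the differences $g(u)-g(v)$ and $g(1-u)-g(1-v)$ have the same sign. Therefore $|g(u)-g(v)|\le8\mathcal R$. Chaining such steps and using $g(1/2)=0$ gives (R1). In particular $\mathcal R>0$ unless $f=0$, a trivial case that we exclude.

The other two properties come from the next lemma.

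**Lemma 9.** *There is $\epsilon\in(0,1)$, depending only on $\gamma$, with the following property. Let $k_0\le k\le n^2$. Let $\mathcal Z\subset\mathbb R_+^2$ be compact and contain a point $z^\circ=(p^\circ,q^\circ)$ with positive coordinates. Suppose that $\min_{\mathcal Z}(p+q)\le1/(8k)$, and that on $\mathcal Z$*

$$\frac{(p-p^\circ)^2}{p^\circ}+\frac{(q-q^\circ)^2}{q^\circ}\le\frac{\epsilon L}n,\qquad p+q\le\frac1{8k}\vee\frac Ln.\tag{2}$$

*Then some polynomial $\chi$ of total degree at most $d$ satisfies $|\psi-\chi|\lesssim\mathcal R\,(p+q+1/k)$ on $\mathcal Z$.*

*Proof.* **Priors.** Let $\omega=p+q+1/k$ and $\Gamma=\min_\chi\sup_{\mathcal Z}|\psi-\chi|/\omega$. We may assume $\Gamma>0$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $\mathcal Z$ that annihilates polynomials of degree at most $d$ and satisfies

$$\int\omega\,d|\nu|=\frac1{8k},\qquad\int\psi\,d\nu=\frac\Gamma{8k}.$$

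Then $|\nu|(\mathcal Z)\le1/8$, and the positive and negative parts of $\nu$ have equal mass. Add to both the same point mass at a minimizer of $p+q$. This gives probability measures $\mu_\pm$ with $\mu_+-\mu_-=\nu$ and $\int(p+q)\,d\mu_\pm\le1/(4k)$.

**Reduction.** Let $K=k-2$. Call $\mathbf z=((p_i,q_i))_{i\le K}\in\mathcal Z^K$ *valid* if $\sum_i(p_i+q_i)\le1$. A valid $\mathbf z$ defines

$$P=\Big(p_1,\dots,p_K,\,1-\sum p_i,\,0\Big),\qquad Q=\Big(q_1,\dots,q_K,\,0,\,1-\sum q_i\Big).$$

The divergence of this pair is

$$T(\mathbf z)=g(0)+g(1)+\sum_{i\le K}\big[\psi(p_i,q_i)-g(1)p_i-g(0)q_i\big].$$

Use this formula to define $T$ on all of $\mathcal Z^K$. By (2) and Lemma 6, applied at $nz^\circ$ with $V=\sqrt L$, the values of $T$ lie in an interval of length $\ell\lesssim kL\mathcal R$.

Take an estimator with risk at most $2\mathcal R$ and clip it to this interval. Let $\Phi(\mathbf z)$ be its mean for valid $\mathbf z$, and let $\Phi=T$ elsewhere. Since $|\Phi-T|\le2\mathcal R$,

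$$\frac{K\Gamma}{8k}=\int T\,d(\mu_+^{\otimes K}-\mu_-^{\otimes K})\le4\mathcal R+\Big|\int\Phi\,d(\mu_+^{\otimes K}-\mu_-^{\otimes K})\Big|.\tag{3}$$

**One coordinate at a time.** The last integral telescopes into $K$ terms. In each term, one coordinate $z$ is integrated against $\nu$, and the others are independent with laws $\mu_\pm$.

The total mass of the other coordinates has mean at most $1/4$. It exceeds $1/2$ with probability at most $k^{-3}$. Indeed, this event is impossible if $L/n\le1/(8k)$. Otherwise Chernoff's bound gives probability at most $e^{-n/(12L)}$, and $n\ge\sqrt k$. On this event we use $|\int\Phi\,d\nu|\le\ell$.

Off this event, every $z\in\mathcal Z$ gives a valid configuration, in which $1-\sum p_i$ and $1-\sum q_i$ are at least $1/4$. Let $\mathcal L_z$ be the likelihood ratio of the data relative to $z^\circ$. Then

$$\mathbb E_{z^\circ}[\mathcal L_z\mathcal L_{z'}]=\big(1+\kappa_1(p-p^\circ)(p'-p^\circ)\big)^n\big(1+\kappa_2(q-q^\circ)(q'-q^\circ)\big)^n,$$

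with constants $\kappa_1\le 1/p^\circ+4\le2/p^\circ$ and, likewise, $\kappa_2\le2/q^\circ$. By (2) and Cauchy–Schwarz, the part of degree $j$ in $z-z^\circ$ is at most $(2\epsilon L)^j/j!$ in absolute value. The parts with $j\le d$ vanish under $\nu\otimes\nu$. Choosing $\epsilon$ so that $2e\epsilon/\gamma=e^{-6/\gamma}$, we obtain

$$\mathbb E_{z^\circ}\Big(\int\mathcal L_z\,d\nu\Big)^2\le\sum_{j>d}(2e\epsilon/\gamma)^j\le k^{-6}.$$

Since $\nu(\mathcal Z)=0$, we may center the estimator, and Cauchy–Schwarz gives $|\int\Phi\,d\nu|\le\ell k^{-3}$. The last term of (3) is thus at most $2K\ell k^{-3}\lesssim\mathcal R$. Hence $\Gamma\lesssim\mathcal R$. ∎

*Proof of Proposition 8, concluded.* First let $k_0\le k\le n^2$. For (R3), apply Lemma 9 to $\mathcal Z=[0,b]^2$, with $b=\epsilon L/(2n)$ and $z^\circ=(b,b)$. Then rescale by $B/b\asymp n$, using the homogeneity of $\psi$.

For (R2), let $h=h(I)$ and let $u^\circ$ be the midpoint of $I$. We have $\sigma(u^\circ)^2\ge|I|/4\gtrsim h^2$, so (F1) gives $|I|\lesssim h\sigma(u^\circ)$. Take

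$$\mathcal Z=\{s(u,1-u):u\in I\},\qquad z^\circ=s(u^\circ,1-u^\circ),\qquad s=\frac1{8k}\wedge\frac{\epsilon'L}{nh^2}.$$

The first quantity in (2) is at most $s|I|^2/\sigma(u^\circ)^2\lesssim sh^2$, so (2) holds for a small constant $\epsilon'$. Lemma 9 gives $E_d(g;I)\lesssim\mathcal R(1+1/(ks))$, which is (R2).

Now let $k>n^2$. We claim that $G\lesssim\mathcal R$. If $n^2<k_0$, this follows from (R1). Otherwise, apply the case just proved and Lemma 7(a) with alphabet size $n^2$, and use $\mathcal R_f(n,n^2)\le\mathcal R_f(n,k)$. The zero polynomial then gives (R2) and (R3). ∎

### A.3 Smooth Generators

**Lemma 10.** *Let $k\ge k_0$ and $M=M_f<\infty$. Then $e(g;I)\lesssim Mh(I)^2$ for every $I$. Moreover, (R2) and (R3) hold with $\rho\asymp Mk/(nL)$.*

*Proof.* Let $I=[\alpha,\beta]$ and $h=h(I)$. We claim that $(u-\alpha)(\beta-u)\lesssim h^2\sigma(u)^2$ on $I$. If $\sigma(u)\ge h$, bound the product by $|I|^2$. Otherwise bound it by $2\sigma(u)^2|I|$. In both cases (F1) gives the claim.

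By (F5), it follows that $E_j(g;I)\lesssim Mh^2/j^2$. Taking $j=1$ gives the chord bound, because $e\le2E_1$. Taking $j=d$ gives (R2).

For (R3), note that $x\psi_{xx}\le M$ and $y\psi_{yy}\le M$. Let $\mathcal V$ be the operator of (F5) on $[0,B]$, with $j=\lfloor d/4\rfloor$, and apply it in each variable. The result has total degree at most $d$, and

$$\|\psi-\mathcal V_x\mathcal V_y\psi\|\le\|\psi-\mathcal V_x\psi\|+3\|\psi-\mathcal V_y\psi\|\lesssim MB/d^2\lesssim M/L.\qquad∎$$

## B. Proofs of the Upper Bounds

The data run out in Step 1 with probability at most $2e^{-n/6}$. Since $|\Delta_f|\le2G\le2\rho\sqrt n$ under (R1), this event contributes $O(\rho)$ to the risk. We may therefore analyze the algorithm with unlimited data. All counts are then independent Poisson variables, and both $Z_i$ and $Z_i'$ have mean

$$z_i=(x_i,y_i)=m(P_i,Q_i)=s_i(u_i,1-u_i).$$

### B.1 Localization and Normalization

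Let $W$ be the maximum over $i$ of $\|\sqrt{Z_i}-\sqrt{z_i}\|_2$ and $\|\sqrt{Z_i'}-\sqrt{z_i}\|_2$. Let $\Omega=\{W\le\tau\}$. By (F3), $\mathbb P(W>t)\le8ke^{-t^2/2}$. Hence

$$\mathbb P(\Omega^c)\le8k^{-2},\qquad\mathbb E\big[k(\tau+W)^2\mathbf 1_{\Omega^c}\big]\lesssim1.\tag{4}$$

On $\Omega$, the symbols in the corner have $z_i\in[0,B]^2$. For a symbol in a sector $c$ of level $a$, (F2) shows that on $\Omega$

$$u_i\in I_c,\qquad X_i/S_i\in I_c,\qquad 4^{a-1}\tau^2\le s_i,S_i\le4^{a+2}\tau^2.\tag{5}$$

The statements about $z_i$, $u_i$ and $s_i$ only require the pilot deviations to be at most $\tau$. Note also that $h(I_c)\asymp2^{-a}$.

To handle Step 5, let $F(\alpha,\beta)=\sum_i\psi(\alpha\tilde P_i,\beta\tilde Q_i)$. This function is homogeneous and subadditive, with $0\le F\le(\alpha+\beta)G$. For $\alpha\ge\beta$, it follows that

$$\alpha F(1,1)-(\alpha-\beta)G\le F(\alpha,\beta)\le\beta F(1,1)+(\alpha-\beta)G.$$

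A symmetric statement holds for $\beta\ge\alpha$. Taking $\alpha=\sum\tilde x_i/m$ and $\beta=\sum\tilde y_i/m$ gives

$$\Big|m\Delta_f-\sum_i\big(\psi(\tilde z_i)-\psi(z_i)\big)\Big|\le3G\Big\|\sum_i(\tilde z_i-z_i)\Big\|_1.\tag{6}$$

In a sector, polar coordinates give $\|\sqrt{\tilde z_i}-\sqrt{Z_i'}\|_2\le2W+\sqrt{S_i'}\,h(I_c)\lesssim\tau+W$. In the corner, both vectors have norm $O(\tau)$. Thus Lemma 6 and (6) show that, under (R1) alone and on every outcome,

$$|\Delta_f|\lesssim\rho k(\tau+W)^2.\tag{7}$$

### B.2 Accuracy of the Fitted Moments

Let $N_c$ be the number of symbols in $c$. Let $\Omega'\supset\Omega$ be the event that all pilot deviations, and all differences $|\sqrt{S_i}-\sqrt{s_i}|$, are at most $\tau$. It is determined by the pilot counts and the totals $(S_i)$. On $\Omega'$, the first and third statements of (5) still hold.

**Lemma 11.** *There are an absolute constant $A\ge e$, independent of $\gamma$, and random variables $\Xi_c,\Xi_0$ such that the following hold for every polynomial $\chi$ of degree at most $d$.*

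*(a) On $\Omega'$, given the pilot counts and $(S_i)$, the variables $\hat\chi(Z_i)$, $i\in c$, are independent. Their means are $\chi(u_i)$, and their second moments are at most $A^{2d}\|\chi\|_{I_c}^2$.*

*(b) On $\Omega$, $\big|\sum_{i\in c}S_i(\chi(v_i)-\chi(u_i))\big|\le\Xi_c\|\chi\|_{I_c}$. If $c$ has level $a$, then $\mathbb E[\Xi_c\mathbf 1_\Omega\mid\text{pilot}]\le A^d4^aL\sqrt{N_c}$.*

*(c) On $\Omega$, for bivariate $\chi$, $\big|\sum_{i\in c_0}(\chi(\tilde z_i)-\chi(z_i))\big|\le\Xi_0\|\chi\|_{[0,B]^2}$. Moreover, $\mathbb E[\Xi_0\mathbf 1_\Omega]\le A^d\sqrt k$.*

*Proof.* (a) Conditionally, the $X_i\sim\mathrm{Bin}(S_i,u_i)$ are independent, and $S_i\ge d$. Drop the index $i$, put $\alpha=\min I_c$, and write $X$ as a sum of Bernoulli variables $b_1,\dots,b_S$. Then $|I_c|^j\hat\phi_j$ is the average of $\prod(b_r-\alpha)$ over all subsets of size $j$. Expanding in the orthogonal products of the variables $b_r-u$ gives

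$$|I_c|^{2j}\,\mathbb E\hat\phi_j^2=\sum_{l\le j}\binom jl^2\binom Sl^{-1}\sigma(u)^{2l}(u-\alpha)^{2(j-l)}\le\Big(|I_c|^2+\frac{j\sigma(u)^2}S\Big)^j.$$

Here we used $\binom jl/\binom Sl\le(j/S)^l$. By (5), (F1) and $d\le3L$, the term $j\sigma(u)^2/S$ is at most an absolute constant times $|I_c|^2$. So $\mathbb E\hat\phi_j^2\le C^j$ with $C$ absolute. The coefficient bound in (F4) now gives (a).

(b) Let $\eta$ be the objective of Step 3 evaluated at the true values $(u_i)$. By (a), its conditional mean on $\Omega'$ is at most $C^d4^aL\sqrt{N_c}$. The term $j=1$ shows that $|\sum S_iu_i-\sum X_i|\le|I_c|\eta$.

On $\Omega$, the ratio $\sum X_i/\sum S_i$ lies in $I_c$. Moving the $u_i$ within $I_c$, all in one direction, therefore reaches a feasible point $(u_i^\circ)$ with $\sum S_i|u_i^\circ-u_i|\le|I_c|\eta$. Each $\phi_j$ is $(d/|I_c|)$-Lipschitz, so the objective at this point is at most $(d+1)\eta$. Hence
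$$\Big|\sum_{i\in c}S_i\big(\phi_j(v_i)-\phi_j(u_i)\big)\Big|\le(d+2)\eta\qquad\text{for all }j\le d.$$
By (F4), we may take $\Xi_c=d(d+2)6^d\eta$.

(c) On $\Omega$ the true values are feasible in Step 4. So the normalized fitted and true moments differ by at most twice the objective at the true values. Condition on pilot counts whose deviations are at most $\tau$. By (F3), this objective has conditional mean at most $(d+1)^22^d\sqrt k$. Apply (F4) once more. ∎

From now on we fix $\gamma=\delta/(4\log A)$, so that $A^d\le Ak^{\delta/4}$.

### B.3 Error Decomposition

Let $\ell_c$ be the chord of $g$ over $I_c$, let $\ell_c'$ be its slope, and put $e_c=e(g;I_c)$. Let $\chi_c$ be the best approximation of degree $d$ to $g-\ell_c$ on $I_c$. Its error is $E_d(g;I_c)$, and $\|\chi_c\|_{I_c}\le2e_c$.

Put $t_a=\sqrt n\,2^{-a}$. Call a sector of level $a$ *light* if $t_a^2>k/L^6$, and *heavy* otherwise. With sums over sectors, define

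$$\Lambda(g)=\sum_c\sum_{i\in c}\big[(S_i-s_i)g(u_i)+\ell_c'(X_i-S_iu_i)\big],\qquad H=\sum_{c\text{ light}}\sum_{i\in c}S_i\big(\chi_c(v_i)-\chi_c(u_i)\big).$$

Given the pilot counts, $\Lambda(g)$ has mean zero and variance

$$\sum_c\sum_{i\in c}s_i\big[g(u_i)^2+(\ell_c')^2\sigma(u_i)^2\big].\tag{8}$$

**Proposition 12.** *Let $k_0\le k\le nL$. There is a random variable $\Upsilon$, not depending on $f$ or $\rho$, with $\mathbb E\Upsilon\lesssim n$, such that every $\rho$-regular $f$ satisfies*

$$\big|m\Delta_f-(\Lambda(g)+H)\mathbf 1_\Omega\big|\le\rho\Upsilon,\qquad\mathbb E\big[|\Lambda(g)|\mathbf 1_\Omega\big]\lesssim\rho n.$$

*Moreover, on $\Omega$ we have $S_ie_c\lesssim\rho nL^7/k$ for every symbol $i$ in a light sector $c$. In particular, $|H|\lesssim\rho nL^7$ on $\Omega$.*

*Proof.* On $\Omega^c$, use (7) and (4). Now work on $\Omega$. By (R1) and Lemma 7(a), $G\lesssim\rho(\sqrt n\wedge nL/k)$.

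*Normalization.* By the constraint in Step 3, the right side of (6) is at most
$$3G\Big(\Big\|\sum_{i\notin c_0}(Z_i-z_i)\Big\|_1+2B\Xi_0\Big).$$
The norm has mean $O(\sqrt n)$, and for this term we use $G\le\rho\sqrt n$. For the other term we use $G\lesssim\rho nL/k$ and $A^dL^2\lesssim\sqrt k$.

*Corner.* The polynomial in (R3) has norm $O(\rho nL^2/k)$ on $[0,B]^2$. Also, $\sum_{c_0}\|\tilde z_i\|_1\le n+2B\Xi_0$. By Lemma 11(c), the corner contributes $O(\rho n(1+L^2\Xi_0/k))$, which has mean $O(\rho n)$ on $\Omega$.

*Sectors.* By the constraint in Step 3,

$$\sum_{i\notin c_0}\big(\psi(\tilde z_i)-\psi(z_i)\big)=\Lambda(g)+\sum_c\sum_{i\in c}S_i\big[(g-\ell_c)(v_i)-(g-\ell_c)(u_i)\big].$$

In a heavy sector, Lemma 7(b) gives $e_c\lesssim\rho$. By (5), these sectors contribute $O(\rho\sum s_i)=O(\rho n)$ to the last sum. In a light sector, replacing $g-\ell_c$ by $\chi_c$ costs at most $2S_iE_d(g;I_c)\lesssim\rho(s_i+n/k)$ per symbol, by (R2) and (5). These costs also sum to $O(\rho n)$. This proves the first inequality.

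*The linear term.* If the pilot deviations are at most $\tau$, every occupied sector has $4^a\lesssim n$ and $u_i\in I_c$. Then (R1) and (F1) give $|\ell_c'|\sigma(u_i)\lesssim\rho\sqrt n$. Hence (8) is $O(\rho^2n^2)$.

Finally, in a light sector, $S_i\lesssim nL/t_a^2$ by (5), and $e_c\lesssim\rho L^6t_a^2/k$ by Lemma 7(b). ∎

### B.4 Proof of Theorem 1

Take $\rho\asymp\mathcal R$ from Proposition 8. If $k<k_0$, then (7) suffices. If $k\ge k_0$ and $k>nL$, then $|\Delta_f|\le2G\lesssim\rho$ by Lemma 7(a). In the remaining case, Proposition 12 gives $\mathbb E|\Delta_f|\lesssim\rho L^7$. This is the second claim.

For the first claim, we bound $H$ more carefully. A light level has $t_a>\sqrt k/L^3\ge1$. By Lemma 11(b), Cauchy–Schwarz and Lemma 7(b,c), its contribution to $\mathbb E[|H|\mathbf 1_\Omega]$ is at most a constant times

$$A^d\,\frac{nL}{t_a^2}\,\sqrt k\,\Big(\max_ce_c\sum_ce_c\Big)^{1/2}\lesssim\rho nA^dL^4\sqrt{\frac{\log n}{t_a}}.\tag{9}$$

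Summing the geometric series over the light levels gives

$$\mathbb E\big[|H|\mathbf 1_\Omega\big]\lesssim\rho n\,k^{\delta/4}L^6\,k^{-1/4}\sqrt{\log n}.$$

If $\log n\le k^{1/2-\delta}$, the right side is at most $\rho nL^6k^{-\delta/4}\lesssim\rho n$. ∎

### B.5 Proof of Theorem 3

The lower bound follows from Proposition 8, (R1) and Lemma 7(a). For $k<k_0$, (R1) alone suffices.

For the upper bound, let $M_f\le1$. Since $g'(1/2)=0$, we have $|g'(u)|\le|\log(u/(1-u))|$. So $g$ is $O(1)$-Lipschitz as a function of $\theta$. Together with Lemma 10, this shows that all such generators satisfy (R1) with a common $\rho\asymp r_{n,k}$, and are $\rho$-regular when $k\ge k_0$.

The cases $k<k_0$ and $k>nL$ are handled as in B.4, uniformly in $f$. By Proposition 12, it remains to bound $\sup_f|H|$ and $\sup_f|\Lambda(g)|$ on $\Omega$.

For $H$, repeat (9) with $\bar e_c=\sup_fe_c$. Lemma 10 gives $\sum_c\bar e_c\lesssim2^{-a}\lesssim\rho t_a$ at level $a$. The factor $\log n$ therefore disappears, and $\mathbb E[\sup_f|H|\mathbf 1_\Omega]\lesssim\rho n$.

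For $\Lambda$, write $g=\int_0^1g_t\,g''(t)\,dt$, where $g_t(u)=(t-u)_+$ for $t\le1/2$ and $g_t(u)=(u-t)_+$ for $t>1/2$. Since $\Lambda$ is linear in $g$,

$$\sup_f|\Lambda(g)|\le\int_0^1\frac{|\Lambda(g_t)|}{t(1-t)}\,dt.$$

Let $t\le1/2$. The chord slope of $g_t$ over $I_c$ vanishes unless $\min I_c<t$. In that case its absolute value is at most $1\wedge(t/|I_c|)$, and every $u_i\in I_c$ satisfies $u_i\le t+|I_c|$. So each bracket in (8) is at most $t^2+2t$, and $\mathbb E[|\Lambda(g_t)|\mathbf 1_\Omega]\lesssim\sqrt{nt}$.

The case $t>1/2$ is symmetric. Integrating over $t$ gives $O(\sqrt n)=O(\rho n)$. ∎

## C. Proof of the Lower Bound

We first show that an estimator which knows $f$ can remove the term $H$.

**Lemma 13.** *If $k_0\le k\le nL$ and $f$ is $\rho$-regular, then $\mathcal R\lesssim\rho$.*

*Proof.* Define $\hat H$ as $H$, with $\hat\chi_c(Z_i)$ in place of $\chi_c(u_i)$. It can be computed from the data. On $\Omega'$, given the pilot counts and $(S_i)$, the difference $\hat H-H$ is a sum of at most $k$ independent centered terms.

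The bound on $S_ie_c$ in Proposition 12 uses only the third statement of (5), so it holds on $\Omega'$. By Lemma 11(a), each term has standard deviation $O(A^d\rho nL^7/k)$. Hence
$$\mathbb E\big[|\hat H-H|\mathbf 1_\Omega\big]\lesssim\rho nA^dL^7/\sqrt k\lesssim\rho n.$$

Clip $\hat H$ to the interval $[-C\rho nL^7,C\rho nL^7]$, which contains $H$ on $\Omega$. This preserves the last bound, and (4) then gives $\mathbb E[|\hat H|\mathbf 1_{\Omega^c}]\lesssim\rho n$. Set $\hat H=0$ if the data run out. By Proposition 12, the estimator $D_f(\tilde P\|\tilde Q)-\hat H/m$ has risk $O(\rho)$. ∎

*Proof of Theorem 2.* Take $\delta=1/4$, so that all constants are absolute. We may assume that $k$ is large, since no estimator has risk below $\mathcal R_f$.

**The hypotheses.** Let $\zeta=L/\sqrt k$. For $1\le i\le k-2$, put

$$t_i=\tfrac14e^{-i\zeta},\qquad w_i=\sqrt{kt_i/n},\qquad\beta_i(t)=\big(1-(t-t_i)^2/w_i^2\big)_+^3.$$

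The assumption on $n$ gives $t_i\ge1/(4\sqrt n)$, and hence $w_i/t_i\le2\sqrt k\,n^{-1/4}\le\zeta/8$. The $C^2$ functions $\beta_i$ therefore have disjoint supports in $(0,1/2)$.

Let $Q=(1/k,\dots,1/k,0,2/k)$. For $\omega\in\{-1,0,1\}^{k-2}$, let $P_\omega$ put mass $(t_i+\omega_iw_i)/k$ on each symbol $i\le k-2$. Its remaining mass, which is at least $1/2$, goes on symbol $k-1$. Define

$$F_i(P',Q')=\sum_{l:\,Q_l'>0}Q_l'\,\beta_i(P_l'/Q_l').$$

Then $F_i\ge0$ on *every* pair of distributions, and $F_i(P_\omega,Q)=\mathbf 1\{\omega_i=0\}/k$.

**Nonnegativity forces bias.** Fix all coordinates of $\omega$ except the $i$th, and call the three resulting distributions $P_-,P_0,P_+$. Put $\eta=w_i/t_i$ and $\epsilon=w_i/k$, so that $\epsilon\le\eta\le1/8$ and $\epsilon\eta=1/n$. Choose $\lambda\in(0,1)$ with $(1+\eta)^\lambda(1-\eta)^{1-\lambda}=1$. Then $\lambda=1/2+O(\eta)$.

The product $P_+^\lambda P_-^{1-\lambda}$ equals $P_0$ at every symbol except $k-1$. At that symbol, with $r=P_0(k-1)\ge1/2$, the ratio is

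$$(1-\epsilon/r)^\lambda(1+\epsilon/r)^{1-\lambda}\ge e^{-O(\epsilon\eta+\epsilon^2)}=e^{-O(1/n)}.$$

It follows that $P_0^{\otimes n}\le C(P_+^{\otimes n}+P_-^{\otimes n})$ pointwise.

Let $b_i(\omega)$ be the bias of $F_i(\bar P,\bar Q)$ under $(P_\omega,Q)$, and let $b_i^-,b_i^0,b_i^+$ be its values at the three hypotheses. Since $F_i(\bar P,\bar Q)\ge0$, the pointwise bound gives

$$b_i^0+1/k\le C(b_i^++b_i^-).$$

So $|b_i^-|+|b_i^0|+|b_i^+|\gtrsim1/k$. Averaging over $\omega$ and summing over $i$, we find an $\omega$ with $\sum_i|b_i(\omega)|\gtrsim1$.

**The generator.** For this $\omega$, let $\beta=\sum_i\operatorname{sign}(b_i(\omega))\beta_i$ and

$$f_\pm(t)=\int_t^\infty(s-t)\,(\beta''(s))_\pm\,ds.$$

These are nonzero $C^2$ generators that vanish on $[1/2,\infty)$, and $f_+-f_-=\beta$. The plug-in biases for $f_+$ and $f_-$ differ by $\sum_i|b_i(\omega)|$. Hence one of the two, call it $f$, has plug-in risk $\gtrsim1$.

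It remains to show that $\mathcal R_f\lesssim1/L$. We have $M_f\lesssim\max_it_i/w_i^2=n/k$. So Lemma 10 gives (R2) and (R3) with $\rho\asymp1/L$. Summing a geometric series,

$$|f'(t)|\lesssim\sum_{i:\,t_i\ge t/2}\frac1{w_i}\lesssim\frac{\sqrt{n/k}}{\zeta\sqrt t}=\frac{\sqrt n}{L\sqrt t},$$

and therefore $f\lesssim\sqrt n/L$. With $t=u/(1-u)$ we have $g'(u)=-f(t)+f'(t)/(1-u)$, which vanishes for $u\ge1/3$. Thus $|dg/d\theta|=2\sigma|g'|\lesssim\sqrt n/L$, which gives (R1) with $\rho\asymp1/L$. Lemma 13 completes the proof. ∎

## D. Technical Facts

**(F1)** If $u\in I$ and $h=h(I)$, then $|I|\asymp h(\sigma(u)+h)$, with absolute constants. Consequently, $|I|/|I'|\lesssim h(I)/h(I')$ whenever $I\subset I'$.

To see this, let $\bar\theta$ be the midpoint of $\theta(I)$. Then $|I|=\sin h\,\sin2\bar\theta$, while $\sin2\bar\theta\ge\sin h$ and $|\sin2\bar\theta-2\sigma(u)|\le h$.

**(F2)** If $z,z'\in\mathbb R_+^2$ have angles $\vartheta,\vartheta'$, then $\|z\|_1^{1/2}|\vartheta-\vartheta'|\le2\|\sqrt z-\sqrt{z'}\|_2$. Indeed, the distance from $\sqrt z$ to the line of angle $\vartheta'$ is $\|z\|_1^{1/2}\sin|\vartheta-\vartheta'|$.

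**(F3)** Let $X\sim\mathrm{Poi}(x)$. Chernoff's bound and the inequality $b\log(b/x)-b+x\ge(\sqrt b-\sqrt x)^2$ give $\mathbb P(|\sqrt X-\sqrt x|>t)\le2e^{-t^2}$. Also, $\mathbb E(X)_j=x^j$ and
$$\mathbb E\big[(X)_j^2\big]=\sum_{l\le j}\binom jl^2l!\,x^{2j-l}\le x^j(x+j)^j.$$

**(F4)** A polynomial $\chi$ of degree at most $d$ satisfies Markov's inequality $\|\chi'\|_I\le2d^2\|\chi\|_I/|I|$. If $|\chi|\le1$ on $[0,1]$, Bernstein's growth lemma gives $|\chi|\le(3+\sqrt8)^d$ on the complex unit circle. So each coefficient is at most $6^d$ in absolute value. Applying this in each variable bounds the coefficients by $36^d$ for a bivariate polynomial bounded by $1$ on $[0,1]^2$. See DeVore and Lorentz (1993, Chapter 4).

**(F5)** If $\phi$ is continuous on $[\alpha,\beta]$ and $C^2$ in the interior, then for $j\ge1$,

$$E_j(\phi;[\alpha,\beta])\le Cj^{-2}\sup_{\alpha<u<\beta}(u-\alpha)(\beta-u)|\phi''(u)|,$$

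with $C$ absolute (Ditzian and Totik, 1987, Theorems 2.1.1 and 7.2.1). For $j\le2$, the chord already achieves this bound.

The de la Vallée Poussin mean $\mathcal V$ of order $j$ of the Chebyshev expansion is a linear operator of norm at most $3$. It maps into polynomials of degree less than $2j$ and fixes those of degree at most $j$. Hence $\|\phi-\mathcal V\phi\|\le4E_j(\phi;[\alpha,\beta])$. See DeVore and Lorentz (1993, Chapter 9).
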